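# Approximate Universality of Subset Equalizing with Generic Matrix Weights over Networks of Unrestricted Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what Subset Equalizing (SE), the distributed linear-equation solver of Lu and Tang, can do to its estimates when the interactions, the membership changes, and the number of agents are unrestricted. For every family of positive definite local matrices, we determine the closure of the set of transition matrices of action sequences that restore the initial members and weights. For generic families of at least three matrices in dimension at least two, SE is universal: it approximates every linear map that fixes consensus, preserves the solution, and does not increase the Lyapunov function. We prove a corresponding result on attainable states for smooth strongly convex objectives with everywhere irreducible Hessians, over large complete networks. Finally, we show that SE with at least seven spare agents is bounded for all right-hand sides and action sequences if and only if the local matrices are simultaneously diagonalizable by congruence. When they are not, the worst-case peak gain on a complete network with $N$ nodes per matrix is of order $\sqrt N$.

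## I. Introduction

Many estimation and control tasks reduce to a linear system whose data are scattered over a network. In the version studied here, each of $m$ agents holds a symmetric positive definite matrix $P_a\in\mathbb R^{n\times n}$ and a vector $q_a\in\mathbb R^n$, and the unknown $z$ satisfies

$$\Big(\sum_{a=1}^mP_a\Big)z=\sum_{a=1}^mq_a.\tag{1}$$

Least-squares sensor fusion [2] and average consensus both have this form. Lu and Tang [1] solve (1) under membership dynamics by *Subset Equalizing* (SE), in which agents that meet adopt a matrix-weighted mean of their estimates. Related algorithms handle convex objectives [3], [4]. Their analysis rests on a conserved sum and a decreasing Lyapunov function. These bound the estimates of SE as long as its weights stay uniformly positive definite, which [1] verifies when membership changes eventually stop. We ask whether the dynamics obey any further law.

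For scalar weights they do, and much is known. Estimates stay in their initial convex hull, and every convex function supplies a Lyapunov function [5]. The states reachable by a fixed set of agents are studied in [6], [7]. When agents can be subdivided, countercurrent exchange makes averaging almost reversible [8], [9] and approximates every permutation of equally weighted values [10]; see also [11]. We claim no novelty for these scalar phenomena. For matrix weights, it is classical that a mean can leave the convex hull [12]. Commutation and common eigenvectors also govern $L^p$ bounds and invariant regions for systems of partial differential equations [13], [14]. To our knowledge, however, the transitions of equalizing with noncommuting weights have not been characterized.

In this paper, we characterize them up to closure. After formulating the problem in Section II, we develop in Section III a duality that reduces reachability to finding all additive Lyapunov functions. Its use of the Hahn–Banach theorem follows an idea from thermodynamics and resource theory [15], [16]. Its device of executing a formal sum of moves in small installments is familiar from continuous Petri nets [17]. The Lyapunov functions turn out to satisfy an overdetermined system like that for entropies of conservation laws [18].

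We next study, in Section IV, the algebra generated by the weights, and show that products and positive combinations of equalizing coefficients fill its entire noncommutative part. Section V then states the main results. Theorem 1 describes the approximate transitions of SE for every family $P_1,\dots,P_m$. For generic families with $m\ge3$ and $n\ge2$, the two laws of [1] are the only ones. Theorem 2 proves the analogous fact about states for smooth strongly convex objectives with everywhere irreducible Hessians.

As further results, Theorem 3 decides for which data SE is bounded under all action sequences, given seven spare agents, and Theorem 4 finds the order of its worst-case peak gain on complete networks. All results concern freely chosen interactions, and Theorems 1 and 2 do not bound the number of agents needed for a given accuracy. Section VI concludes, and the Appendix contains the proofs. Throughout, $a$ and $b$ range over $\mathcal F=\{1,\dots,m\}$, where $m\ge2$, and smooth means $C^\infty$.

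## II. Network Model and Problem Formulation

We use the model and algorithm of [1], with $M\ge m$ agents:

- **A1.** At time $0$, the members are the agents $a\in\mathcal F$, with estimates $z_a(0)=P_a^{-1}q_a$ and weights $Q_a(0)=P_a$.
- **A2.** At each time $k\ge1$, three disjoint sets act: a set $\mathcal J$ of non-members joins, a nonempty set $\mathcal I$ of members stays, and a set $\mathcal L$ of members leaves.
- **A3.** Every agent in $\mathcal J\cup\mathcal I$ adopts the estimate
$$\Big(\sum_{j\in\mathcal I\cup\mathcal L}Q_j\Big)^{-1}\sum_{j\in\mathcal I\cup\mathcal L}Q_jz_j.\tag{2}$$
- **A4.** If $\mathcal J\cup\mathcal L\ne\emptyset$, the agents in $\mathcal J\cup\mathcal I$ share $\sum_{j\in\mathcal I\cup\mathcal L}Q_j$ equally. Otherwise no weight changes.

When $\mathcal I=\{i\}$, we say that agents join or leave *at* $i$. By [1], the sums $\sum_iQ_i$ and $\sum_iQ_iz_i$ over the current members are constant, and

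$$V(k)=\sum_i(z_i(k)-z)^\top Q_i(k)(z_i(k)-z)\tag{3}$$

is nonincreasing. Connectivity in [1] is defined as follows. Start at some time with the members in singleton classes, and let each action merge the classes of its participants, adding those who join and deleting those who leave. The network is *connected* if, from every starting time, a single class eventually remains.

**Definition 1.** A finite action sequence is *closed* if it ends with member set $\mathcal F$ and weights $Q_a=P_a$. Its *transition matrix* $T=[T_{ab}]$, with $n\times n$ blocks, gives the final estimates as $\sum_bT_{ab}z_b(0)$. The closure of the set of transition matrices, over all $M$ and all closed sequences, is denoted by $\mathcal T$.

We also consider fixed membership with convex objectives. Let $Z$ be a finite-dimensional Euclidean space, and let $f_1,\dots,f_m:Z\to\mathbb R$ be smooth and strongly convex. Write $g_a=\nabla f_a$, which is a diffeomorphism of $Z$, and $H_a=\nabla^2f_a$.

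The *$N$-fold network* has $N$ nodes of each type $a$, any two of which may gossip. Under *Pairwise Equalizing* (PE), nodes of types $a,b$ holding $p,p'$ both adopt the point $e$ determined by

$$g_a(e)+g_b(e)=g_a(p)+g_b(p').$$

A *schedule* is a finite sequence of pairs. Define

$$W_a(p)=\langle p,g_a(p)\rangle-f_a(p)=f_a^*(g_a(p)),$$

where $f_a^*$ is the convex conjugate. By strong convexity, $W_a(p)\to\infty$ as $\|p\|\to\infty$, and

$$W_a(p)\ge W_a(e)+\langle e,g_a(p)-g_a(e)\rangle,\tag{4}$$

with equality only for $p=e$. Thus equalizing conserves the total gradient, and it strictly decreases the total of $W$ unless the participants already agree.

**Definition 2.** A state $x'\in Z^m$ is *attainable* from $x\in Z^m$ if, for every $\varepsilon>0$, there are an $N$ and a schedule that, started with all type-$a$ nodes at $x_a$, bring every type-$a$ node within $\varepsilon$ of $x_a'$.

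*Remark 1.* For $f_a(p)=\frac12p^\top P_ap$, every schedule gives a closed sequence of SE. Let $N-1$ agents join at each $a$, run the schedule, and let those agents leave at $a$. Member $a$ ends with the mean estimate of its type.

Our objective is to answer three questions:

- **P1.** What is $\mathcal T$?
- **P2.** Which states are attainable with convex objectives?
- **P3.** When are the estimates bounded, and how large can they become?

## III. Populations and Monotones

In this section, we replace nodes by divisible masses and derive a dual test for attainability.

A *population* is a finitely supported nonnegative measure on $\mathcal F\times Z$. It is *supported in* $B\subset Z$ if all its atoms lie in $\mathcal F\times B$. Let $\delta_{a,p}$ be a unit mass of type $a$ at $p$, and let $[x]=\sum_a\delta_{a,x_a}$.

For a population $\rho\ne0$, let $e(\rho)$ be the unique solution $e$ of

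$$\int g_a(e)\,d\rho(a,p)=\int g_a(p)\,d\rho(a,p).$$

Let $\bar\rho$ have the same mass of each type as $\rho$, all placed at $e(\rho)$. A *move* replaces $\mu$ by $\mu-\rho+\bar\rho$, where $0\ne\rho\le\mu$. We write $\mu\to\nu$ if finitely many moves lead from $\mu$ to $\nu$. This relation is preserved by positive scaling and by addition.

**Lemma 1.** *If $[x]\to[x']$, then $x'$ is attainable from $x$.*

Fix $x\in Z^m$. We first ask where some mass, however small, can be sent. Let $S_a$ be the set of points $p$ such that $[x]\to\pi$ for some $\pi$ with $\pi(a,p)>0$.

**Lemma 2.** *The sets $S_a$ have a common closure $K$, which contains every $x_a$, and each $g_a(K)$ is convex. Moreover:*

*(i) For every finite $X\subset\operatorname{int}K$, there is a $\pi$ with $[x]\to\pi$ that has positive mass at every point of $\mathcal F\times X$.*

*(ii) For $p\in K$, let $\Gamma_p$ be the tangent cone of $K$, consisting of the limits of $(p_k-p)/t_k$ with $p_k\in K$ and $t_k\downarrow0$. Then $H_1(p)\Gamma_p$ is the tangent cone of $g_1(K)$ at $g_1(p)$. The cone $\Gamma_p$ is closed and convex, and it is mapped into itself by*

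$$(sH_a(p)+tH_b(p))^{-1}tH_b(p),\qquad s,t>0.$$

To move all the mass, one must also respect every additive Lyapunov function.

**Definition 3.** A *monotone* on an open set $B\subset Z$ is a family of functions $F_a:B\to\mathbb R$ such that $\int F\,d\bar\rho\le\int F\,d\rho$ whenever $\rho$ and $\bar\rho$ are supported in $B$. No regularity is assumed.

**Proposition 1.** *Let $B$ be open, with compact closure contained in $\operatorname{int}K$. Let $y,y'\in B^m$ and $[x]\to[y]$. If*

$$\sum_aF_a(y_a')\le\sum_aF_a(y_a)\tag{5}$$

*for every monotone $F$ on $B$, then $y'$ is attainable from $x$.*

Proposition 1 says that, inside $K$, monotones are the only obstruction. The next lemma shows that they satisfy strong differential constraints.

**Lemma 3.** *If $F$ is a monotone on $B$, then each $F_a\circ g_a^{-1}$ is locally convex and each $F_a$ is locally Lipschitz. There is a locally bounded measurable $h:B\to Z$ such that, for every $a$, $\nabla F_a=H_ah$ almost everywhere and $H_aDh$ is symmetric in the sense of distributions.*

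## IV. Weight Algebra

In this section, we introduce the algebraic object that determines both $K$ and the monotones.

Let $\mathfrak A$ be the real algebra generated by the matrices $P_1^{-1}P_a$. Each common eigenvector $v$ of these matrices defines a multiplicative linear functional $\chi$ on $\mathfrak A$ by $Xv=\chi(X)v$. Let $\chi_1,\dots,\chi_r$ be the distinct functionals so obtained, where possibly $r=0$. Let $\mathcal E$ be the span of the common eigenvectors.

**Definition 4.** The family $(P_a)$ is *commutative* if $\mathfrak A$ is commutative. It is *irreducible* if $n\ge2$ and $\mathfrak A$ has no invariant subspace other than $\{0\}$ and $\mathbb R^n$. It is *full* if $n\ge2$ and $\mathfrak A=\mathbb R^{n\times n}$.

The substitution $z\mapsto P_1^{1/2}z$, $P_a\mapsto P_1^{-1/2}P_aP_1^{-1/2}$ preserves SE and transforms $\mathfrak A$ by a similarity. We call the result *normalized coordinates*. In them, $P_1=I$ and $\mathfrak A$ is generated by symmetric matrices. Hence commutativity is equivalent to $\mathcal E=\mathbb R^n$, and also to simultaneous diagonalizability of the $P_a$ by congruence. Full families are irreducible, and irreducible families have $r=0$.

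In normalized coordinates, let $\Pi_j$ be the orthogonal projection onto $\{v:P_av=\chi_j(P_a)v\ \forall a\}$, and let $\Pi_0$ be that onto $\mathcal E^\perp$. These projections are mutually orthogonal, sum to $I$, and commute with $\mathfrak A$.

Let $\mathcal C$ be the closed convex cone generated by all finite products of the equalizing coefficients

$$G=(sP_a+tP_b)^{-1}tP_b,\qquad s,t>0.\tag{6}$$

**Lemma 4.** *We have*

$$\mathcal C=\{X\in\mathfrak A:\chi_j(X)\ge0,\ j=1,\dots,r\}.$$

*In normalized coordinates, every $\Pi_j$ belongs to $\mathfrak A$, and $\Pi_0$ belongs to the ideal generated by the commutators $[P_a,P_b]$.*

Thus positivity survives only along common eigenvectors. For an irreducible family, $\mathcal C$ contains even $-I$.

*Example 1.* If $n=1$ or $m=2$, the family is commutative. □

*Example 2.* Let $n\ge2$ and $\varepsilon>0$, let $\mathbf 1$ be the vector of ones, and put

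$$P_1=I,\qquad P_2=I+\varepsilon\operatorname{diag}(1,\dots,n),\qquad P_3=I+\varepsilon\mathbf 1\mathbf 1^\top.$$

Polynomials in $P_2$ give the diagonal matrix units. Multiplying $P_3-I$ by these on both sides gives all matrix units, so the family is full. Choose $n^2$ products of the $P_1^{-1}P_a$ that are linearly independent here. Their determinant is a nonzero rational function of the data. Therefore, for $n\ge2$ and $m\ge3$, all families outside a proper algebraic subset are full. This is the sense in which we use the word *generic*. □

## V. Reachability and Boundedness

In this section, we answer P1–P3, deferring the proofs to the Appendix. Let $\mathbf P=\operatorname{diag}(P_1,\dots,P_m)$.

**Theorem 1.** *For any symmetric positive definite $P_1,\dots,P_m$, a matrix $T=[T_{ab}]$ belongs to $\mathcal T$ if and only if:*

- **C1.** $\sum_bT_{ab}=I$ *for all $a$;*
- **C2.** $\sum_aP_aT_{ab}=P_b$ *for all $b$;*
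- **C3.** $T^\top\mathbf PT\le\mathbf P$;
- **C4.** $T_{ab}\in\mathfrak A$ *and* $\chi_j(T_{ab})\ge0$ *for all $a,b,j$.*

*The approximating action sequences can be taken of the form in Remark 1.*

Conditions C1–C3 say that consensus is fixed, the solution is preserved, and $V$ does not increase. For a commutative family, C4 makes $T$ a stochastic matrix on each common eigenspace. For a full family, C4 is vacuous, which gives the following.

**Corollary 1.** *If the family is full, as it generically is for $n\ge2$ and $m\ge3$, then $\mathcal T$ consists of all matrices satisfying C1–C3.*

In that case SE approximates every contraction, and in particular every rotation and reflection, of the $(m-1)n$-dimensional space of errors with norm $\sqrt V$. This holds in Example 2 for every $\varepsilon>0$, although at $\varepsilon=0$ no estimate can leave the initial convex hull.

The next theorem shows that the phenomenon does not depend on linearity.

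**Theorem 2.** *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be smooth and strongly convex. Suppose that $(H_1(p),\dots,H_m(p))$ is irreducible for every $p\in\mathbb R^n$. Then $x'$ is attainable from $x$ if and only if*

$$\sum_ag_a(x_a')=\sum_ag_a(x_a)\quad\text{and}\quad\sum_aW_a(x_a')\le\sum_aW_a(x_a).\tag{7}$$

Since fullness is an open condition, the hypothesis holds for the quadratics of Example 2 plus any smooth functions with sufficiently small uniform bounds on their Hessians.

*Remark 2.* Regard $g_a$ as the conserved quantities of a body and $-W_a$ as its entropy. For this class of bodies, Theorem 2 says that subdivision and pairwise equilibration alone approximate every change of state allowed by the first and second laws.

**Corollary 2.** *Let $(P_a)$ be irreducible. Every continuous function of $(z_1,\dots,z_m)$ that no closed action sequence increases, for any $M$, depends only on $z$ and $V$ and is nondecreasing in $V$.*

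*Proof.* For $f_a(p)=\frac12p^\top P_ap$, condition (7) says that $z$ is unchanged and $V$ is not increased. Apply Theorem 2, Remark 1, and continuity. ∎

We now turn to boundedness, for which a fixed number of agents suffices.

**Theorem 3.** *Let the $P_a$ and $q_a$ be given. If $z_a(0)-z_1(0)\in\mathcal E$ for all $a$, then the estimates of SE are bounded uniformly over $M$, action sequences, and time. Otherwise, for every $M\ge m+7$, there is an action sequence, depending on the data, under which the network is connected, $V(k)\to0$, and the estimates are unbounded.*

**Corollary 3.** *Let $M\ge m+7$. Then SE is bounded for all $q_1,\dots,q_m$ and all action sequences if and only if $(P_a)$ is commutative.*

*Proof.* The initial estimates can be chosen freely, so the first case of Theorem 3 always applies exactly when $\mathcal E=\mathbb R^n$. ∎

Hence the uniform positive definiteness assumed in [1, Theorem 1] cannot be dropped for any noncommutative family.

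Finally, consider quadratic PE on the $N$-fold network, now with arbitrary initial estimates at the $mN$ nodes. Let $z$ be the corresponding solution. The *peak gain* is

$$\kappa_N=\sup\frac{\max_i\|z_i(k)-z\|}{\max_i\|z_i(0)-z\|},$$

where the supremum is over schedules, times, and initial states that are not a consensus.

**Theorem 4.** *Fix $P_1,\dots,P_m$. If the family is commutative, then $\sup_N\kappa_N<\infty$. Otherwise there are $c,C>0$, depending only on the family, such that*

$$c\sqrt N\le\kappa_N\le C\sqrt N\qquad\text{for all }N\ge1.$$

Thus, for every noncommutative family, the bound supplied by $V$ has the correct order even without membership changes.

## VI. Conclusion

In this paper, we have determined the approximate transitions of SE over closed action sequences with unrestricted numbers of agents. For full families they are constrained only by consensus, conservation, and the decrease of $V$. We have proved a corresponding result on states for smooth strongly convex objectives with everywhere irreducible Hessians. We have also shown that commutativity decides both boundedness with seven spare agents and the order of the peak gain on complete networks. The number of agents needed for a given accuracy, and the reachable sets on a prescribed sparse graph, remain to be determined.

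## Appendix

### Proof of Lemma 1

Each move selects part of each of finitely many atoms. We may therefore divide the unit mass of each type in advance into finitely many parcels of positive mass, so that every move equalizes a set of whole parcels. The final positions depend continuously on the parcel masses. Replace these masses by nearby positive multiples of $1/N$, keeping the total of each type equal to $1$. This gives a sequence of group equalizations on the $N$-fold network that ends as close to $x'$ as desired.

For one group, let $\Psi$ be a pass of PE through all its pairs. It is continuous, and by (4) it strictly decreases the total of $W$ unless the group agrees. The iterates of $\Psi$ are bounded and their totals of $W$ converge. At any limit point, $\Psi$ therefore leaves that total unchanged, so the limit point is a consensus. Conservation identifies it with the result of the group equalization. Hence the iterates converge to that result.

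Now replace the group equalizations by finite schedules, starting with the last. At each stage, the later schedules are fixed continuous maps, so a sufficiently accurate replacement preserves the desired final accuracy. ∎

### Proof of Lemma 2

The populations reachable from $[x]$ form a convex set. Hence finitely many atoms that can be produced separately can be produced together. Since $e(\rho)$ is unchanged by scaling $\rho$, for $p\in S_a$, $p'\in S_b$, and $s,t>0$ we get

$$e(s\delta_{a,p}+t\delta_{b,p'})\in S_a\cap S_b.\tag{8}$$

Taking $p'=x_b$ and $t\to0$ shows that $S_a\subset\overline{S_b}$, so the closures coincide. Taking $a=b$ shows that $g_a(S_a)$ is convex, as is its closure $g_a(K)$. A convex subset of $Z$ contains the interior of its closure. Thus $\operatorname{int}K\subset S_a$, which proves (i).

The derivative of a smooth map from one set into another maps tangent cones into tangent cones. Applied to $g_1$ and its inverse, this identifies $H_1(p)\Gamma_p$ with the tangent cone of the convex set $g_1(K)$, which is closed and convex. By (8) and continuity, the smooth map $p'\mapsto e(s\delta_{a,p}+t\delta_{b,p'})$ sends $K$ into $K$. It fixes $p$, and its derivative there is the matrix in (ii). ∎

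### Proof of Proposition 1

Let $U=\operatorname{int}K$. Let $\mathcal D$ be the convex cone of finite sums $\sum_j(\bar\rho_j-\rho_j)$ with every $\rho_j$ supported in $U$. Let $\mathcal W$ be the vector space of finitely supported signed measures on $\mathcal F\times B$ with zero mass of each type and zero total gradient. The functions $\pm\langle c,g_a\rangle$ are monotones for every $c\in Z$, so (5) gives $\sigma_0:=[y']-[y]\in\mathcal W$.

*Step 1: One move dominates $\mathcal W$.* Choose a finite $X\subset U$ such that

$$g_a(\overline B)\subset\operatorname{int}\operatorname{conv}g_a(X)\qquad\text{for all }a.$$

To do so, cover each compact set $g_a(\overline B)$ by finitely many open cubes with vertices in $g_a(U)$. Fix $o\in B$. There is a population $\phi$ with support exactly $\mathcal F\times X$ whose type-$a$ part has mass $1$ and total gradient $g_a(o)$. Put $u=\bar\phi-\phi\in\mathcal D$.

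Let $\sigma=\sigma^+-\sigma^-\in\mathcal W$. Each atom of $\sigma^+$ is the result of equalizing a population of one type supported in $X$. Summing these populations gives a $\psi$ supported in $X$ with $\sigma^+-\psi\in\mathcal D$. The populations $\psi$, $\sigma^+$, and $\sigma^-$ have the same type masses and total gradient.

For large $L$, the measure $\rho=\sigma^-+L\phi-\psi$ is nonnegative. It has the type masses and total gradient of $L\phi$, so $\bar\rho=L\bar\phi$. Consequently,

$$\sigma+Lu=(\sigma^+-\psi)+(\bar\rho-\rho)\in\mathcal D.$$

*Step 2: Duality.* By Step 1,

$$\vartheta(\sigma)=\inf\{L\ge0:\sigma+Lu\in\mathcal D\}$$

is a finite, nonnegative, sublinear function on $\mathcal W$. The algebraic Hahn–Banach theorem gives a linear $\Lambda\le\vartheta$ with $\Lambda(\sigma_0)=\vartheta(\sigma_0)$. Extend $\Lambda$ linearly to all finitely supported signed measures on $\mathcal F\times B$, and put $F_a(p)=\Lambda(\delta_{a,p})$.

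If $\rho$ and $\bar\rho$ are supported in $B$, then $\bar\rho-\rho\in\mathcal W\cap\mathcal D$, so $\Lambda(\bar\rho-\rho)\le0$. Thus $F$ is a monotone, and (5) forces $\vartheta(\sigma_0)=0$. Since $u\in\mathcal D$,

$$t\sigma_0+Lu\in\mathcal D\qquad\text{for all }t,L>0.\tag{9}$$

*Step 3: Execution.* Fix $\eta\in(0,\frac12)$. By Lemma 2(i), $\eta[x]\to\pi$ for some $\pi$ satisfying $\pi\ge L\phi$ with $L>0$. By (9), we can write

$$\Delta:=(1-2\eta)\sigma_0+Lu=\sum_j(\bar\rho_j-\rho_j),$$

with every $\rho_j$ supported in $U$. By Lemma 2(i) again, $\eta[x]\to\pi'$ for some $\pi'$ satisfying $\pi'\ge R^{-1}\sum_j\rho_j$ with $R$ a positive integer.

Put $\mu=(1-2\eta)[y]+\pi$, so that $[x]\to\mu+\pi'$. Both $\mu$ and $\mu+\Delta=(1-2\eta)[y']+\pi+Lu$ are nonnegative. Therefore

$$\mu+\tfrac iR\Delta+\pi'\ \ge\ \tfrac1R\sum_j\rho_j,\qquad i=0,\dots,R.$$

At each of these populations we may equalize the parts $\rho_j/R$, which adds $\Delta/R$. After $R$ repetitions,

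$$[x]\to(1-2\eta)[y']+\omega,\qquad\omega=\pi+Lu+\pi'.$$

Since $\pi\ge L\phi$, we also have $2\eta[x]\to\omega$. Equalizing each type of $\omega$ separately gives $2\eta[\xi]$ with $[x]\to[\xi]$. Hence $\sum_aW_a(\xi_a)\le\sum_aW_a(x_a)$, and $\xi$ is bounded independently of $\eta$. Finally, equalize all the mass of each type. Type $a$ ends at

$$g_a^{-1}\big((1-2\eta)g_a(y_a')+2\eta g_a(\xi_a)\big),$$

which tends to $y_a'$ as $\eta\to0$. The set of attainable states is closed by definition, so Lemma 1 completes the proof. ∎

### Proof of Lemma 3

Put $\tilde F_a=F_a\circ g_a^{-1}$. Moves involving only type $a$ give Jensen's inequality for $\tilde F_a$ on every ball in $g_a(B)$. Thus $\tilde F_a$ is locally convex, locally Lipschitz, and differentiable almost everywhere.

For almost every $p\in B$, every $\tilde F_a$ is differentiable at $g_a(p)$. Unit masses of types $a$ and $b$ with gradients $g_a(p)+tv$ and $g_b(p)-tv$ equalize at $p$. Hence

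$$t\mapsto\tilde F_a(g_a(p)+tv)+\tilde F_b(g_b(p)-tv)$$

has a local minimum at $0$, for every $v$. It follows that $h(p)=\nabla\tilde F_a(g_a(p))$ does not depend on $a$, and the chain rule gives $\nabla F_a=H_ah$. Differentiating in the sense of distributions yields

$$\partial_k\partial_jF_a=\sum_l(\partial_j\partial_k\partial_lf_a)h_l+(H_aDh)_{jk}.$$

The left side and the sum are symmetric in $j,k$, so the last term is too. ∎

### Proof of Lemma 4

Use normalized coordinates. Inverses of elements of $\mathfrak A$ lie in $\mathfrak A$, and $\chi_j(P_a)>0$. Thus each matrix (6) lies in $\mathfrak A$ and has $\chi_j(G)>0$, which proves one inclusion.

The cone $\mathcal C$ is closed under products. For an eigenvalue $\lambda$ of $P_a$, it contains $4\lambda P_a(\lambda I+P_a)^{-2}$, whose powers converge to the spectral projection of $P_a$ for $\lambda$. So $\mathcal C$ contains every spectral projection $E$ of every $P_a$. It also contains $I-E$, which is the sum of the others.

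If $E_a$ is the spectral projection of $P_a$ for $\chi_j(P_a)$, then the powers of $(E_m\cdots E_1)^\top(E_m\cdots E_1)$ converge to $\Pi_j$. Hence $\Pi_j\in\mathcal C$ for $j\ge1$.

The algebra $\mathcal C-\mathcal C$ contains every $P_a$, so it equals $\mathfrak A$. Therefore $\mathcal N=\mathcal C\cap(-\mathcal C)$ is a two-sided ideal of $\mathfrak A$. For spectral projections $E$ of $P_a$ and $E'$ of $P_b$,

$$EE'(I-E)=-E(I-E')(I-E)\in\mathcal N.$$

Likewise $(I-E)E'E\in\mathcal N$. The difference of these two matrices is $[E,E']$. Thus $\mathcal N$ contains the ideal $\mathfrak I$ generated by the $[P_a,P_b]$.

The common kernel of $\mathfrak I$ is invariant under $\mathfrak A$. The symmetric matrices $P_a$ commute on it, so it lies in $\mathcal E$. It also contains $\mathcal E$, because every $\chi_j$ vanishes on $\mathfrak I$. If $(X_i)$ is a basis of $\mathfrak I$, then $\sum_iX_i^\top X_i$ is a symmetric element of $\mathfrak I$ with kernel $\mathcal E$. The projection $\Pi_0$ is a polynomial in this matrix without constant term, so $\Pi_0\in\mathfrak I$.

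Finally, every $X\in\mathfrak A$ satisfies $X=\Pi_0X+\sum_{j\ge1}\chi_j(X)\Pi_j$, with $\Pi_0X\in\mathcal N$. This proves the other inclusion. ∎

### Proof of Theorem 1

Conditions C1–C4 are unchanged by normalization, so assume $P_1=I$.

*Necessity.* Every weight is a nonzero nonnegative combination of the $P_a$. Hence the coefficients in (2) sum to $I$, lie in $\mathfrak A$, and have nonnegative values under each $\chi_j$. This gives C1 and C4. Conservation gives C2. Since $\sum_iz_i^\top Q_iz_i$ differs from $V$ by a constant, (3) gives C3. All four conditions pass to limits.

*Sufficiency.* Let $T$ satisfy C1–C4. We apply Proposition 1 to block rows of transition matrices. Let

$$Z=\Big\{c=(c^1,\dots,c^m)\in\mathfrak A^m:\sum_bc^b=0\Big\},$$

viewed as a space of $n\times mn$ matrices with the Frobenius inner product. The algebra $\mathfrak A$ acts on $Z$ by left multiplication. Take $f_a(c)=\frac12\langle c,P_ac\rangle$.

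Let $I_a$ and $T_a$ be the $a$th block rows of the identity and of $T$. Define

$$\hat c^{\,b}=\Big(\sum_aP_a\Big)^{-1}P_b,\qquad x_a=I_a-\hat c,\qquad x_a'=\sum_bT_{ab}x_b=T_a-\hat c.$$

Then $x,x'\in Z^m$, $\sum_aP_ax_a=0$, and $\chi_j(\hat c^{\,b})>0$.

*Step 1: The set $K$.* Since $g_1$ is the identity, $K$ is convex. We claim that

$$K\supset\{c\in Z:\chi_j(c^b+\hat c^{\,b})\ge0\ \ \forall j,b\}.\tag{10}$$

For such a $c$, the matrices $X_b=c^b+\hat c^{\,b}$ lie in $\mathcal C$ by Lemma 4. They sum to $I$ and satisfy $c=\sum_bX_bx_b$. Let $p$ be the point of $K$ nearest to $c$. Each $x_b-p$ lies in $\Gamma_p$, which is invariant under $\mathcal C$ by Lemma 2(ii). Hence

$$c-p=\sum_bX_b(x_b-p)\in\Gamma_p.$$

But $\langle c-p,v\rangle\le0$ for all $v\in\Gamma_p$, so $c=p$. This proves (10).

Fix $t\in(0,1)$, and put $y=(1-t)x$ and $y'=(1-t)x'$. Equalizing $t[x]$, and then each type separately, shows that $[x]\to[y]$. Define

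$$B=\big\{c\in Z:\|\Pi_0c\|<R,\ \ \chi_j(c^b+\hat c^{\,b})>\tfrac t2\chi_j(\hat c^{\,b})\ \ \forall j,b\big\}.$$

For large $R$, C4 gives $y,y'\in B^m$. The set $B$ is a product of open convex sets in the orthogonal summands $\Pi_jZ$, $0\le j\le r$. It is bounded, because $\Pi_jc^b=\chi_j(c^b)\Pi_j$ and $\sum_b\chi_j(c^b)=0$ for $j\ge1$. By (10), its closure lies in $\operatorname{int}K$.

*Step 2: The monotones.* Let $F$ be a monotone on $B$. By Lemma 3, $F_1$ is convex and $\nabla F_a=P_a\nabla F_1$. Moreover, the distributional Hessian of $F_1$ commutes with each $P_a$, and hence with $\mathfrak A$. In particular it commutes with every $\Pi_j$. Mixed derivatives between different summands therefore vanish, and

$$F_1(c)=\sum_{j=0}^r\Phi_j(\Pi_jc)$$

with each $\Phi_j$ convex.

Consider the symmetric, distribution-valued trilinear form $\Theta(u,v,w)=\partial_u\partial_v\partial_wF_1$. The commutation property allows $P_a$ to be moved between any two arguments. Thus

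$$\Theta(P_aP_bu,v,w)=\Theta(u,P_av,P_bw)=\Theta(P_bP_au,v,w).$$

The subspace $\{u:\Theta(u,\cdot,\cdot)=0\}$ is invariant under $\mathfrak A$ and contains every $[P_a,P_b]Z$. By Lemma 4, it contains $\Pi_0Z$. Hence $\Phi_0$ is a polynomial of degree at most two. Its Hessian $S$, extended by zero to $Z$, is positive semidefinite and commutes with $\mathfrak A$. Integrating $\nabla F_a=P_a\nabla F_1$ gives

$$F_a(c)=\tfrac12\langle S^{1/2}c,P_aS^{1/2}c\rangle+\langle s,P_ac\rangle+\sum_{j=1}^r\chi_j(P_a)\Phi_j(\Pi_jc)+d_a\tag{11}$$

for some $s\in Z$ and constants $d_a$.

*Step 3: Verification of (5).* We have $y_a'=\sum_bT_{ab}y_b$, and $S^{1/2}$ commutes with every $T_{ab}$. Applying C3 column by column shows that the sum of the quadratic terms in (11) does not increase from $y$ to $y'$. By C2, the sum of the linear terms is unchanged.

For $j\ge1$, the numbers $\chi_j(T_{ab})$ form a stochastic matrix, by C1 and C4. Jensen's inequality and C2 give

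$$\sum_a\chi_j(P_a)\Phi_j(\Pi_jy_a')\le\sum_{a,b}\chi_j(P_aT_{ab})\Phi_j(\Pi_jy_b)=\sum_b\chi_j(P_b)\Phi_j(\Pi_jy_b).$$

Thus (5) holds, and $y'$ is attainable from $x$.

Run the resulting schedules as in Remark 1. A node holding $c\in Z$ corresponds to an agent whose estimate is $c+\hat c$ applied to the stacked initial estimates. Hence $\mathcal T$ contains the matrix with block rows $(1-t)T_a+t\hat c$. Letting $t\to0$ gives $T\in\mathcal T$. ∎

### Proof of Theorem 2

Necessity follows from conservation, (4), and continuity. For sufficiency, if all the $x_a$ coincide, then (7) and the equality case of (4) force $x'=x$. Assume that they do not coincide.

The convex set $g_1(K)$ then has more than one point, so $\Gamma_p\ne\{0\}$ for every $p\in K$. Apply Lemma 4 to the family $(H_a(p))$, for which $r=0$. By Lemma 2(ii), the convex cone $\Gamma_p$ is invariant under the whole algebra of this family, including $-I$. It is thus a nonzero invariant subspace, and irreducibility gives $\Gamma_p=\mathbb R^n$. So the closed convex set $g_1(K)$ has no boundary point, and $K=\mathbb R^n$.

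Let $B$ be an open ball containing all the $x_a$ and $x_a'$. Let $F$ be a monotone on $B$, with $h$ as in Lemma 3.

Fix $p$, and suppose that a matrix $Y$ makes every $H_a(p)Y$ symmetric. Then $Y$ is self-adjoint for the inner product defined by $H_1(p)$, and

$$H_1^{-1}H_aY=H_1^{-1}Y^\top H_a=YH_1^{-1}H_a.$$

Its real eigenspaces are invariant under the algebra, so $Y$ is scalar. Therefore the map $Y\mapsto(H_aY-Y^\top H_a)_a$ is injective on trace-free matrices. It depends smoothly on $p$, and so has a smooth left inverse.

Applying this inverse to the equations satisfied by the trace-free part of $Dh$ gives $Dh=\lambda I$ for a scalar distribution $\lambda$. For each $j$, choose $i\ne j$, which is possible since $n\ge2$. Then

$$\partial_j\lambda=\partial_j\partial_ih_i=\partial_i\partial_jh_i=0.$$

Thus $\lambda$ is constant and $h(p)=\lambda p+c$. Since $\nabla W_a(p)=H_a(p)p$, we obtain

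$$F_a=\lambda W_a+\langle c,g_a\rangle+d_a.$$

The function $F_a\circ g_a^{-1}$ is locally convex and equals $\lambda f_a^*$ plus an affine function, so $\lambda\ge0$. Hence (7) implies (5) with $y=x$ and $y'=x'$, and Proposition 1 applies. ∎

### Proof of Theorem 3

Use normalized coordinates. In the first case, all the $\Pi_0z_a(0)$ coincide. Since $\Pi_0$ commutes with every weight, all estimates keep this component. For $j\ge1$, each weight acts on the range of $\Pi_j$ as a positive scalar, so the components $\Pi_jz_i$ stay in their initial convex hull. This proves boundedness.

For the second case, we construct an action sequence in which the initial members never leave and member $a$ always has a multiple of $P_a$ as its weight.

*Probes.* A *probe of type $a$* is an additional member whose weight is a multiple of $P_a$. To draw one, let an agent join at $a$, taking the fraction $\theta=\frac12$ of its current weight. A messenger that joins at the probe and leaves at $a$ changes $\theta$ to $\theta/2$. One that joins at $a$ and leaves at the probe changes it to $(1+\theta)/2$. So a single messenger can produce any dyadic $\theta\in(0,1)$ without changing an estimate. A probe is discarded by letting it leave at $a$.

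*Basic operation.* Suppose that two probes hold $p$ and $p'$, and let $G$ be as in (6). Draw new probes of types $a$ and $b$ with very small weights whose scalar factors have ratio close to $s/t$. Let them interact with the holders of $p$ and $p'$, respectively, and then with each other. These interactions change no weight. Discard one of the new probes.

As the new weights tend to zero and their ratio tends to $s/t$, the disturbances of $p$ and $p'$ tend to zero, and the remaining new estimate tends to

$$p+G(p'-p).$$

Taking $a=b$ gives convex combinations, and a single light probe can likewise copy an estimate. By continuity, any finite composition of these operations can be performed with arbitrary accuracy.

*Amplification.* By Lemma 4, $-\Pi_0\in\mathcal C$. Choose finitely many products $Y_i$ of matrices (6), and numbers $\gamma_i>0$, such that $Y=\sum_i\gamma_iY_i$ satisfies $\|Y+\Pi_0\|\le\frac12$ in operator norm. Put $\gamma=\sum_i\gamma_i$.

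From $p$ and $p'$, compute each point $p+Y_i(p'-p)$ one factor at a time, and accumulate the average

$$p''=\sum_i\frac{\gamma_i}\gamma\big(p+Y_i(p'-p)\big).$$

Four probes store $p$, $p'$, the current point, and the running average. A basic operation needs two more probes and the messenger, so seven spare agents suffice. With $d=\Pi_0(p'-p)$,

$$\|\Pi_0(p'-p'')\|=\|d-\gamma^{-1}Yd\|\ge\Big(1+\frac1{2\gamma}\Big)\|d\|.$$

By hypothesis, we can draw two initial probes with $d\ne0$. In each round, replace $p$ by $p''$ and discard the other working probes.

*Closing a round.* At the end of round $\ell$, do the following.

1. Copy the two stored estimates to new probes and discard the old ones. Choose the new probes so light that each has $\|Q_i\|(1+\|z_i-z\|^2)<1/\ell$.
2. Draw a much lighter probe from member $1$, let it interact with both probes, and discard it. Make it light enough to preserve the preceding inequalities.
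3. Let all the initial members interact together.

Choose the accuracies so that each round multiplies $\|d\|$ by at least $1+1/(4\gamma)$. The estimates are then unbounded. Steps 2 and 3 merge all current members into one class and recur in every round, so the network is connected.

At the ends of the rounds, the two probes contribute vanishing amounts to $\sum_iQ_i$, to $\sum_iQ_i(z_i-z)$, and to $V$. Since $\sum_iQ_i(z_i-z)=0$, the common estimate of the initial members tends to $z$. Thus $V\to0$ along these times, and hence along all times by monotonicity. ∎

### Proof of Theorem 4

Normalization changes $\kappa_N$ by at most a constant factor, so assume $P_1=I$. Below, $C$ denotes constants depending only on the family.

In the commutative case, each coordinate in a common orthonormal eigenbasis evolves by convex combinations, so $\kappa_N\le\sqrt n$. In general, $V(k)\le V(0)$ gives $\kappa_N\le C\sqrt N$. It remains to prove the lower bound when $\mathcal E^\perp\ne\{0\}$.

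Give network states the inner product $\langle x,y\rangle_P=\sum_ix_i^\top P_{a(i)}y_i$, where $a(i)$ is the type of node $i$. Each gossip is an orthogonal projection. Hence every schedule is a contraction, and its adjoint is the reversed schedule. A *block* is a set of type-1 nodes with a common value.

**Lemma 5.** *Let $E_1,\dots,E_d$ be the spectral projections of $P_a$. Start with a block of $\beta$ nodes holding $v$ and with at most $C\beta$ additional nodes holding $0$. Some schedule produces a state within $C\beta^{1/4}\|v\|$, in the norm $\|\cdot\|_P$, of one that consists of $d$ disjoint blocks of size $\beta$ holding $E_1v,\dots,E_dv$, with zeros elsewhere.*

*Proof.* We use the countercurrent schedule of [8], [10], in which the eigencomponents now travel at different speeds. Let $\lambda_1<\dots<\lambda_d$ be the eigenvalues of $P_a$. Choose a positive integer $D$ with $D(\lambda_{l+1}-\lambda_l)\ge2$ for all $l<d$, and put $L=D\beta$.

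Form a stream of $\lfloor L\lambda_d\rfloor+\beta$ type-1 nodes, headed by the given block, and a column of $L$ type-$a$ nodes. Let each stream node in turn gossip with all the column nodes in order.

In the range of $E_l$, a column node turns its successive inputs $u_i$ into the outputs

$$o_i=\frac{u_i+\lambda_lo_{i-1}}{1+\lambda_l},\qquad o_0=0.$$

This is convolution with a geometric law of mean $\lambda_l$ and variance $\lambda_l(1+\lambda_l)$. Thus stream node $i$ ends with component $\Pr(1\le i-\xi_l\le\beta)E_lv$, where $\xi_l$ is a sum of $L$ independent variables with that law.

Let the ideal state hold $E_lv$ on the stream nodes $\lfloor L\lambda_l\rfloor+\{1,\dots,\beta\}$. These sets are disjoint by the choice of $D$. The inner product of the ideal and actual states is

$$\sum_l\|E_lv\|^2\,\mathbb E\big(\beta-|\xi_l-\lfloor L\lambda_l\rfloor|\big)_+\ge(\beta-C\sqrt\beta)\|v\|^2.$$

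Both states have squared norm at most $\beta\|v\|^2$. Their squared distance is therefore at most $2C\sqrt\beta\,\|v\|^2$. ∎

Apply Lemma 5 for $a=2,\dots,m$ in succession, each time to all the blocks just produced and with fresh nodes. We call this a *splitting*. It uses at most $C\beta$ nodes. Since schedules are contractions, its error is at most $C\beta^{1/4}\|v\|$. Its ideal output has the same $P$-norm as its input.

Each ideal output value is obtained by applying to $v$ one spectral projection of each of $P_2,\dots,P_m$. Such a product preserves $\mathcal E^\perp$. It preserves the norm of $v\ne0$ only if each factor fixes $v$, which makes $v$ a common eigenvector. By compactness, there is a $\tau\in(0,1)$ such that, for $v\in\mathcal E^\perp$, all ideal output values have norm at most $\tau\|v\|$.

Let $x^0$ be a block of $\beta_0$ nodes holding a unit vector of $\mathcal E^\perp$, with zeros elsewhere. The constant $\beta_0$ is chosen below. We construct ideal states $x^j$ supported on type-1 nodes, with values in $\mathcal E^\perp$ of norm at most $\tau^j$, and with $\|x^j\|_P\le2\sqrt{\beta_0}$.

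Given $x^j$, at most $k_j=4\beta_0\tau^{-2j-2}$ nodes have norm greater than $\tau^{j+1}$. Round their values to a net of mesh $\tau^jk_j^{-1/(2n)}$ in the ball of radius $\tau^j$ of $\mathcal E^\perp$. The net can be chosen with at most $3^n\sqrt{k_j}$ points. Split each resulting block using fresh nodes, leave the other nodes alone, and let $x^{j+1}$ be the ideal output. Let $\Psi_j$ denote this schedule. Rounding serves only to design the schedule and is not performed by the nodes.

The rounding error is at most $\tau^jk_j^{1/2-1/(2n)}$. By the Cauchy–Schwarz inequality, the block sizes $\beta^{(i)}$ satisfy $\sum_i\sqrt{\beta^{(i)}}\le Ck_j^{3/4}$. The splitting errors have disjoint supports, so together they have norm at most $C\tau^jk_j^{3/8}$. Consequently, both $\|x^{j+1}-\Psi_jx^j\|_P$ and $\big|\|x^{j+1}\|_P-\|x^j\|_P\big|$ are at most

$$\epsilon_j=C\sqrt{\beta_0}\,\big(k_j^{-1/(2n)}+k_j^{-1/8}\big).$$

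Choose $\beta_0$ so large that $\sum_j\epsilon_j\le\frac14\sqrt{\beta_0}$. This maintains the norm bound in the induction. For $\Psi=\Psi_{J-1}\cdots\Psi_0$, it also gives

$$\|x^J-\Psi x^0\|_P\le\tfrac14\sqrt{\beta_0},\qquad\|x^J\|_P\ge\tfrac34\sqrt{\beta_0}.$$

Hence

$$\langle\Psi^*x^J,x^0\rangle_P=\langle x^J,\Psi x^0\rangle_P\ge\tfrac38\beta_0.$$

So the reversed schedule, started from $x^J$, brings some node to norm at least $\frac38$. All its initial estimates have norm at most $\tau^J$, and the corresponding solution has $\|z\|\le C\tau^J$. For large $J$, the peak gain is therefore at least $\tau^{-J}/C$.

The construction uses at most $\beta_0+C\sum_{j<J}k_j\le C\tau^{-2J}$ nodes of each type. Taking the largest $J$ for which this last bound is at most $N$ gives $\kappa_N\ge c\sqrt N$ for large $N$. The remaining values of $N$ are covered by $\kappa_N\ge1$, after decreasing $c$. ∎

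## References

[1] J. Lu and C. Y. Tang, "A distributed algorithm for solving positive definite linear equations over networks with membership dynamics," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018; arXiv:1306.0260.

[2] L. Xiao, S. Boyd, and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," in *Proc. IPSN*, 2005.

[3] J. Lu, C. Y. Tang, P. R. Regier, and T. D. Bow, "Gossip algorithms for convex consensus optimization over networks," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[5] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[6] C. Zylka, "A note on the attainability of states by equalizing processes," *Theor. Chim. Acta*, vol. 68, 1985.

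[7] M. Lostaglio and K. Korzekwa, "Continuous thermomajorization and a complete set of laws for Markovian thermal processes," arXiv:2111.12130.

[8] E. G. Mishchenko and P. F. Pshenichka, "Reversible temperature exchange upon thermal contact," *Amer. J. Phys.*, vol. 85, 2017.

[9] E. J. Kolmes and N. J. Fisch, "Recovering Gardner restacking with purely diffusive operations," *Phys. Rev. E*, vol. 102, 2020.

[10] J. Czartowski, A. de Oliveira Junior, and K. Korzekwa, "Thermal recall: Memory-assisted Markovian thermal processes," arXiv:2303.12840.

[11] J. Son and N. H. Y. Ng, "A hierarchy of thermal processes collapses under catalysis," *Quantum Sci. Technol.*, vol. 10, 2025.

[12] G. Chamberlain and E. E. Leamer, "Matrix weighted averages and posterior bounds," *J. Roy. Statist. Soc. B*, vol. 38, 1976.

[13] P. Brenner, "The Cauchy problem for symmetric hyperbolic systems in $L_p$," *Math. Scand.*, vol. 19, 1966.

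[14] K. N. Chueh, C. C. Conley, and J. A. Smoller, "Positively invariant regions for systems of nonlinear diffusion equations," *Indiana Univ. Math. J.*, vol. 26, 1977.

[15] M. Feinberg and R. Lavine, "Thermodynamics based on the Hahn–Banach theorem: The Clausius inequality," *Arch. Ration. Mech. Anal.*, vol. 82, 1983.

[16] T. Fritz, "Resource convertibility and ordered commutative monoids," *Math. Struct. Comput. Sci.*, vol. 27, 2017.

[17] E. Fraca and S. Haddad, "Complexity analysis of continuous Petri nets," *Fundam. Inform.*, vol. 137, 2015.

[18] K. O. Friedrichs and P. D. Lax, "Systems of conservation equations with a convex extension," *Proc. Natl. Acad. Sci. USA*, vol. 68, 1971.
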